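# The Width Plateau: Optimal Deterministic Rates for the Tangent-Projected Gradient in LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andriianov, Veprikov and Beznosikov measure the stationarity of low-rank adaptation (LoRA) by the tangent-projected gradient. They bound it by $O(N^{-1/2})$ after $N$ steps, for LoRA-TSD in spectral geometry and for LoRA-Pro in Frobenius geometry. We determine how far these rates can be improved. Consider one $m\times n$ layer with $m\le n$, and a loss that is $M$-smooth in the spectral norm and within $\Delta$ of its infimum at the pretrained weights. Among deterministic methods that make $N$ exact factor-gradient queries and may return any rank-$r$ adapter, the best nuclear-norm guarantee is

$$
\Theta\!\left(\frac{\sqrt{M\Delta}}{\min\{N,\;m/r\}+\sqrt N}\right).
$$

The rate starts at $1/N$, stalls between $m/r$ and $(m/r)^2$ queries, and then continues as $N^{-1/2}$. The plateau has asymptotically exact height $\sqrt{2M\Delta}\,r/m$, and it is reached arbitrarily close to the pretrained weights. When $n$ and $m/r$ are large enough, it persists for randomized methods with loss values and full gradients. In Frobenius geometry, the optimal deterministic rate is $N^{-1/2}$ for every shape.

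## 1 Introduction

LoRA adapts a frozen $m\times n$ weight matrix by adding a product $BA$ of rank $r$ (Hu et al., 2022). The full gradient need not vanish anywhere under this constraint, so convergence has to be measured in another way. Andriianov et al. (2026) use the projection of the gradient onto the tangent space of the fixed-rank manifold. This quantity does not depend on the factorization, and the two factor gradients determine it. They prove $O(N^{-1/2})$ rates for their spectral method LoRA-TSD and for its Frobenius counterpart LoRA-Pro (Wang et al., 2025).

The same rate is optimal for unconstrained smooth nonconvex optimization, but the known lower bounds do not carry over. A LoRA method chooses the tangent space in which it is judged. For example, place a hard vector function in the first row, $\mathcal L(W)=f(W^\top e_1)$. Every adapter whose columns are orthogonal to $e_1$ and whose rows are orthogonal to $\nabla f(0)$ is then exactly stationary, however hard $f$ is. A lower bound must exclude such points on the whole manifold.

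We show that spectral smoothness makes this impossible above a certain accuracy and possible immediately below it. The threshold is set by the relative width $w=m/r$, where $m\le n$. Write $\gamma=\sqrt{2M\Delta}$, where $M$ is the smoothness constant and $\Delta$ is the gap at the pretrained weights. All results concern a single layer with exact gradients.

**Contributions.**

- For deterministic factor-gradient methods that may return any rank-$r$ adapter, the minimax rate in spectral geometry is $\Theta(\gamma/(\min\{N,w\}+\sqrt N))$ for all $m,n,r,N$ (Theorem 1).
- The threshold is sharp. Any accuracy above $\gamma/w$ costs at most $\lceil w\rceil$ queries, while any fixed fraction of $\gamma/w$ costs $\Theta(w^2)$ (Corollary 1).
- For deterministic factor-gradient methods, $N^{-1/2}$ cannot be improved at any width in Frobenius geometry (Theorem 2). The same holds in spectral geometry if the output must have no larger loss than a given, sufficiently large initial adapter (Proposition 1).
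- Randomization reaches $O(\gamma/w)$ in $O(\sqrt w)$ queries. For sufficiently large $n$ and $w\gg\log^2(2m)$, it still needs $\Omega(w^2)$ queries to pass the threshold, even with loss values and full gradients (Theorem 3).

## 2 Related Work

**Convergence of LoRA optimizers.** The closest work is Andriianov et al. (2026), whose stationarity measure and smoothness assumption we adopt. Li et al. (2026) obtain an $O(N^{-1/2})$ rate for an intrinsic version of Muon under retraction smoothness. Wang, Liu and Lui (2026) analyze stochastic methods on the factorized objective. These papers study particular algorithms. We know of no earlier minimax rate for the tangent-projected gradient.

**Lower bounds for stationary points.** Carmon et al. (2020) prove that $N^{-1/2}$ is optimal for randomized methods in high dimension. Chewi et al. (2023) prove it in one dimension for deterministic methods that see only gradients. We use the hard functions of the former and the constant-slope resisting oracle of the latter as components. Hübler et al. (2026) and Zhang and Lin (2026) give stochastic lower bounds for nuclear-norm stationarity. All of these results measure the full gradient. Our new ingredient is a spectrally smooth loss whose gradient no tangent space can avoid.

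**Optimization near rank deficiency.** Levin et al. (2023) show that stationarity measures on bounded-rank matrices can tend to zero along a sequence whose limit is not stationary. Theorem 1 quantifies a related effect uniformly over losses. The initialization of Riemannion (Bogachev et al., 2025) reads products with the pretrained gradient from factor gradients, then chooses a tangent space that maximizes the projected gradient. Our probing method reverses that choice. Our second method is a spectral form of the retraction-free descent of Schneider and Uschmajew (2015).

## 3 Method

### 3.1 Notation

**Stationarity.** Fix $1\le r\le m\le n$ and put $w=m/r$. We regard the loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ as a function of the adapter, so $W=0$ is the pretrained model. Write $G=G(W)=\nabla\mathcal L(W)$. Suppose $W$ has rank $r$, and let $U,V$ be orthonormal bases of its column and row spaces. Define

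$$
\mathcal P_T(G)=UU^\top G+(I-UU^\top)GVV^\top,\qquad s(W)=\|\mathcal P_T(G(W))\|_* .
$$

Then

$$
\|U^\top G\|_*\le s(W)\le\|U^\top G\|_*+\|GV\|_* . \tag{1}
$$

The Frobenius version $s_F$ satisfies the same inequalities in the Frobenius norm.

**Oracle.** A query is any pair $(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$. The answer is the pair of factor gradients $(B^\top G,GA^\top)$ at $W=BA$. A factor may be zero, as in the usual LoRA initialization. An $N$-query method chooses its queries adaptively and returns a matrix $\widehat W$ of rank $r$.

With exact gradients and a fixed initialization, this model includes LoRA-Pro and LoRA-TSD, with any momentum and any number of inner iterations. The answer at a full-rank query determines $s$ there. Lower bounds on the output therefore also apply to the best iterate.

### 3.2 Two methods

Both methods use a scale $\mu>0$ that may be arbitrarily small. The first queries only the pretrained model, through pairs $(B,0)$ and $(0,A)$.

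> **Algorithm 1 (probing).**
> 1. If $N\ge w$, read all rows of $G(0)$, $r$ at a time. Let $U,V$ be the singular vectors for the smallest $r$ of its $m$ singular values.
> 2. If $2\le N<w$, put $k=\lfloor N/2\rfloor$ and read the first $kr$ rows and the first $kr$ columns. Let $U$ be the bottom $r$ left singular vectors of the row block. Let $V$ be the bottom $r$ right singular vectors of the column block. Pad both with zeros.
> 3. Return $\mu UV^\top$.

The second changes one side of the adapter at a time, so the rank never exceeds $r$. Here $\operatorname{msign}$ is the polar factor of the compact SVD.

> **Algorithm 2 (one-sided descent).** Set $W_0=0$. For $k=0,\dots,\lfloor N/2\rfloor-1$:
> 1. Choose orthonormal $r$-frames $U_k,V_k$ whose spans contain the column and row spaces of $W_k$.
> 2. Query $(U_k,U_k^\top W_k)$ and $(W_kV_k,V_k^\top)$.
> 3. Let $D_k$ be whichever of $U_kU_k^\top G(W_k)$ and $G(W_k)V_kV_k^\top$ has larger nuclear norm.
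> 4. Set $W_{k+1}=W_k-M^{-1}\|D_k\|_*\operatorname{msign}(D_k)$.
>
> For the $k$ minimizing $\|D_k\|_*$, return $W_k+\mu U_kV_k^\top$, with $\mu$ chosen so that the rank is $r$.

### 3.3 Constructing the hard loss

Split $W=[W_1,Y]$ with $W_1\in\mathbb R^{m\times m}$, and let $S=(W_1+W_1^\top)/2$. For $\beta>0$ define

$$
z_\pm=\operatorname{tr}e^{\pm\beta S},\qquad
\phi=\frac1{2\beta}\log\frac{z_+}{z_-},\qquad
\rho=\frac12\left(\frac{e^{\beta S}}{z_+}+\frac{e^{-\beta S}}{z_-}\right). \tag{2}
$$

The potential $\phi$ is built from the standard smoothing of the largest eigenvalue (Nesterov, 2007). Its gradient is $[\rho,0]$, where $\rho\succ0$ and $\operatorname{tr}\rho=1$.

Our hard loss is a nonincreasing function of $\operatorname{tr}S/m$ plus a nonincreasing function of $\phi$. The first term spreads its gradient evenly, so every column space captures a $1/w$ share. This term must flatten when $\operatorname{tr}S$ is large, because the loss is bounded below. By then, however, the rank constraint forces a constant share of $\rho$ into the column space of $W$. Both gradients are negative semidefinite in the first block, so they cannot cancel.

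## 4 Theory

### 4.1 Deterministic methods

**Assumption (A1), spectral smoothness.** For all $W,W'$, $\|G(W)-G(W')\|_*\le M\|W-W'\|_2$.

**Assumption (A2), bounded gap.** For all $W\in\mathbb R^{m\times n}$, $\mathcal L(0)-\mathcal L(W)\le\Delta$.

**Discussion of assumptions.** Andriianov et al. also assume bounded gradients. Our upper bounds do not need this, and the gradients of all our hard losses have spectral norm at most $\gamma=\sqrt{2M\Delta}$. Their other two assumptions concern the trajectory of their algorithm: the factors have singular values at least $\delta$, and the update has alignment at least $c_0$. We return to these in Proposition 1.

**Minimax rate.** Let $\mathcal E_N$ be the infimum, over deterministic $N$-query methods, of the supremum of $s(\widehat W)$ over losses satisfying (A1) and (A2).

**Theorem 1 (Spectral geometry).** *For all $1\le r\le m\le n$ and $N\ge1$,*

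$$
\frac{\gamma}{\min\{w,2N+1\}+100\sqrt N}\;\le\;\mathcal E_N\;\le\;\frac{10\gamma}{\min\{w,N\}+\sqrt N}.
$$

*Moreover, $\mathcal E_N\le\gamma/w$ whenever $N\ge w$.*

| Budget | Order of $\mathcal E_N$ | Attained by |
|---|---|---|
| $N\le w$ | $\gamma/N$ | Algorithm 1 |
| $w\le N\le w^2$ | $\gamma/w$ | Algorithm 1 |
| $N\ge w^2$ | $\gamma/\sqrt N$ | Algorithm 2 |

**Corollary 1 (Sharp threshold).** *In the setting of Theorem 1, every accuracy greater than $\gamma/w$ can be guaranteed with $\lceil w\rceil$ queries. For $0<\theta<1$, guaranteeing $(1-\theta)\gamma/w$ requires at least $(\theta w/100)^2$ queries. If $w\le N=o(w^2)$, then $\mathcal E_N=(1-o(1))\gamma/w$.*

**Remark 1.** The tuned LoRA-TSD bound is $(2/c_0)\sqrt{C\Delta/N}$, with $C\ge M$ and $c_0\le1$. For the same gap $\Delta$, it exceeds $\gamma/w$ whenever $N<2w^2$. The adapted Llama-3.1-8B layers of Andriianov et al. have $w=256$ or $w=64$ at rank $16$. Thus $2w^2$ is $131072$ or $8192$, while their runs have $3000$ steps. At that horizon, the single-layer guarantee is weaker than one available with essentially no change to the model. This compares guarantees only and does not bear on their empirical results.

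**Frobenius geometry.** Define $\mathcal E_N^F$ in the same way, using $s_F$ and Frobenius norms in (A1). The exponent proved for LoRA-Pro is then optimal at every budget.

**Theorem 2 (Frobenius geometry).** *For all $1\le r\le m\le n$ and $N\ge1$,*

$$
\frac{\gamma}{100\sqrt N}\le\mathcal E_N^F\le\frac{4\gamma}{\sqrt N}.
$$

**Nondegenerate starts.** Probing returns a small adapter. Its advantage disappears if the method must do at least as well as a given adapter that is not too small.

**Proposition 1 (Descent from a nondegenerate start).** *Let $W_{\rm in}=\delta^2UV^\top$, where $U,V$ are orthonormal $r$-frames and $\delta^2\ge\log(16w)\sqrt{\Delta/(MN)}$. For every deterministic $N$-query method, there is a loss satisfying (A1) and $\sup\mathcal L-\inf\mathcal L\le\Delta$ on which*

$$
\mathcal L(\widehat W)>\mathcal L(W_{\rm in})\qquad\text{or}\qquad s(\widehat W)\ge\frac{\gamma}{100\sqrt N}.
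$$

*On this loss, momentum-free LoRA-TSD started from $(\delta U,\delta V^\top)$ has factor singular values at least $\delta$ and alignment constant $c_0=1$.*

### 4.2 Randomized methods

Randomization shortens the first phase. On sufficiently rectangular layers it does not remove the plateau, even with a much stronger oracle.

**Theorem 3 (Randomized methods).** *There is an absolute constant $C$ such that the following hold.*

1. *For every shape and $N\ge12$, there is a randomized $N$-query method that, under (A1) and (A2), achieves with probability at least $3/4$*
$$
s(\widehat W)\le C\gamma\left(\frac1{N\sqrt w}+\frac1w\right).
$$
2. *Let $n\ge C(m+N^2\log(2N))$ and $0<\theta<1$. Consider any randomized method that observes $\mathcal L$ and $\nabla\mathcal L$ at $N$ arbitrary matrices and returns a rank-$r$ matrix. On some loss satisfying (A1) and (A2), with probability at least $1/2$,*
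$$
s(\widehat W)\ge\gamma\min\left\{\frac{1-\theta}{w},\ \frac{c_\theta}{\sqrt N},\ \frac{c_\theta}{\log^2(2m)}\right\},
$$
*where $c_\theta>0$ depends only on $\theta$.*

Suppose $n$ is as in part 2, $w\ge\log^2(2m)$ and $N\ge\max\{12,\sqrt w\}$. Together with Algorithm 2, the theorem then gives the randomized rate $\Theta(\gamma/(w+\sqrt N))$.

## 5 Conclusion

The guarantees for LoRA-Pro and LoRA-TSD share an exponent, but the two problems have different deterministic complexity. The Frobenius rate is optimal at every width. The spectral rate can be improved until the budget reaches order $(m/r)^2$, using adapters that barely change the model. A worst-case bound on the tangent gradient above $\sqrt{2M\Delta}\,r/m$ therefore does not by itself certify adaptation. We leave open the randomized rate for $N<\sqrt{m/r}$, and the effect of randomization or loss values on square layers.

## Appendix A. Proofs for Deterministic Methods

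### A.1 Preliminaries

Replacing $\mathcal L(W)$ by $\mathcal L(\sqrt{2\Delta/M}\,W)/(2\Delta)$, we assume in both appendices that

$$
M=1,\qquad \Delta=\tfrac12,\qquad \gamma=1 .
$$

The step $-\|G(0)\|_*\operatorname{msign}(G(0))$ lowers the loss by at least $\|G(0)\|_*^2/2$. Hence (A2) gives

$$
\|G(0)\|_*\le1. \tag{3}
$$

**Notation.** For $W$ of rank $r$, let $P$ be the orthogonal projector onto its column space. Then $(I-P)S(I-P)=0$, and $s(W)\ge\|PG\|_*$ by (1). Define $h$ by

$$
h(0)=0,\qquad h'(t)=-\min\{1,(1-t)_+\}.
$$

Its derivative is $1$-Lipschitz, and $\inf h=-1/2$.

### A.2 Setup for Theorem 1

**Lemma 1 (Half of each even moment).** *Let $S$ be symmetric and let $P$ be an orthogonal projector with $(I-P)S(I-P)=0$. Then $\operatorname{tr}(PS^{2j})\ge\frac12\operatorname{tr}S^{2j}$ for every integer $j\ge1$.*

*Proof.* Put $S_u=S+(u-1)PSP$ and $J=2P-I$. Then $J$ is orthogonal and $-JS_uJ=S_{-u}$. So the convex function $u\mapsto\operatorname{tr}S_u^{2j}$ is even, and its derivative at $u=1$ is nonnegative. Since $PSP=PS+SP-S$, this gives

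$$
0\le\operatorname{tr}(S^{2j-1}PSP)=2\operatorname{tr}(PS^{2j})-\operatorname{tr}S^{2j}.\qquad\square
$$

**Lemma 2 (Properties of the potential).** *The matrix $\rho$ of (2), as a function of $S$, satisfies*

$$
\|D\rho[H]\|_*\le2\beta\|H\|_2,\qquad \|D^2\rho[H,H']\|_*\le6\beta^2\|H\|_2\|H'\|_2 . \tag{4}
$$

*If $W$ has rank $r$, and either $\beta\operatorname{tr}S\ge r\log(4w)$ or $\beta\phi\ge\log4$, then*

$$
\operatorname{tr}(P\rho)\ge\tfrac18 . \tag{5}
$$

*Proof.* By Duhamel's formula and Hölder's inequality, the $j$-th derivative of $e^{\pm\beta S}$ in directions $H_1,\dots,H_j$ has nuclear norm at most $\beta^jz_\pm\prod_i\|H_i\|_2$. The same bound holds for the derivatives of $z_\pm$. The quotient rule gives (4).

Let $z=\operatorname{tr}\cosh(\beta S)=(z_++z_-)/2$. Since $z_\pm\le2z$, we have $\rho\succeq\cosh(\beta S)/(2z)$. Applying Lemma 1 to each nonconstant term of the power series of $\cosh$ gives

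$$
\operatorname{tr}(P\rho)\ge\frac{z-m}{4z}.
$$

It therefore suffices to show $z\ge2m$.

In the first case, let $u_1,\dots,u_r$ be an orthonormal basis of the range of $P$. Then $\sum_i u_i^\top Su_i=\operatorname{tr}S$. Two applications of Jensen's inequality give

$$
z\ge\sum_{i=1}^r\cosh(\beta u_i^\top Su_i)\ge r\cosh(\beta\operatorname{tr}S/r)\ge2rw=2m .
$$

In the second case, $z_+z_-\ge m^2$ by Cauchy–Schwarz, so $z=\sqrt{z_+z_-}\cosh(\beta\phi)\ge2m$. $\square$

**Lemma 3 (Prescribed slopes).** *Let $0<\theta\le1$ and $\alpha=\theta/(12\sqrt N)$. Given at most $N+2$ real numbers $x_j$, there is a nonincreasing $C^1$ function $g$ with $g'(x_j)=-\alpha$ for all $j$. It satisfies $|g'|\le\alpha$ and $\sup g-\inf g\le\theta/2$, and $g'$ is $(\theta/2)$-Lipschitz.*

*Proof.* Take $g'(x)=-\max_j(\alpha-\frac\theta2|x-x_j|)_+$. Each triangle has area $2\alpha^2/\theta=\theta/(72N)$, and there are at most $3N$ of them. $\square$

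The next lemma adapts the resisting rotation of Nemirovski and Yudin (1983). It is the only part of the lower bound that uses the restriction to factor gradients rather than full gradients.

**Lemma 4 (Width reduction).** *If $k=(2N+1)r\le m$, then $\mathcal E_N$ for shape $m\times n$ is at least $\mathcal E_N$ for shape $k\times n$. The same holds for $\mathcal E_N^F$.*

*Proof.* We turn a method for the larger shape into a method for a loss $F$ on $\mathbb R^{k\times n}$. Maintain a linear isometry $Q$ from a subspace of $\mathbb R^k$, initially $\{0\}$, into $\mathbb R^m$. Handle each query $(B,A)$ as follows.

1. Extend $Q$ so that its range contains the columns of $B$, and write $B=QB'$.
2. Query $F$ at $(B',A)$, obtaining $(B'^\top G',G'A^\top)$ with $G'=\nabla F(B'A)$.
3. Extend $Q$ so that its domain contains the columns of $G'A^\top$. Answer $(B'^\top G',QG'A^\top)$.

For the output, extend $Q$ so that $\widehat W=QW'$, and return $W'$. Each extension adds at most $r$ dimensions, so at most $k$ are used. Finally, complete $Q$ to an $m\times k$ matrix with orthonormal columns.

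The loss $\mathcal L(W)=F(Q^\top W)$ inherits both assumptions from $F$. Its gradient is $Q\nabla F(Q^\top W)$, so every answer was correct for $\mathcal L$. Its tangent gradient at $\widehat W$ is $Q$ times that of $F$ at $W'$. The two tangent gradients have the same singular values. $\square$

### A.3 Proof of Theorem 1

**Upper bound.** For fixed $U,V$, adding $\mu UV^\top$ to the adapter changes $\|\mathcal P_T(G)\|_*$ by at most $2\mu$. We let $\mu\to0$. For $N=1$, arbitrary frames give the bound $2$ by (1) and (3).

If $N\ge w$, the projection in Algorithm 1 keeps exactly the bottom $r$ singular components of $G(0)$. By (3), their sum is at most $r/m=1/w$.

If $2\le N<w$, each of the two blocks has $kr$ singular values and nuclear norm at most $1$. Hence $\|U^\top G(0)\|_*$ and $\|G(0)V\|_*$ are at most $1/k$, and (1) gives $2/k\le6/N$. In all cases,

$$
\mathcal E_N\le6/\min\{w,N\}.
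$$

Step $k$ of Algorithm 2 lowers the loss by at least $\|D_k\|_*^2/2$. So some $k$ has $\|D_k\|_*\le\lfloor N/2\rfloor^{-1/2}$, and (1) gives $\mathcal E_N\le4/\sqrt N$. Together the two estimates give $\mathcal E_N(\min\{w,N\}+\sqrt N)\le10$.

**Lower bound.** By Lemma 4, assume $w\le2N+1$. Fix $\theta\in(0,1)$ and set

$$
\beta=3\sqrt N,\qquad\alpha=\frac{\theta}{12\sqrt N},\qquad t=\frac{\operatorname{tr}S}{m}.
$$

Run the method, answering each query as if the gradient were

$$
G(W)=\Bigl[(1-\theta)h'(t)\,I/m-\alpha\rho,\ \ 0\Bigr]. \tag{6}
$$

Let $x_1,\dots,x_{N+1}$ be the values of $\phi$ at the queries and at the output. Take $g$ from Lemma 3 and define

$$
\mathcal L=(1-\theta)h(t)+g(\phi).
$$

Its gradient equals (6) at all these points, so the method behaves identically on $\mathcal L$.

Since $\|\nabla t\|_*=1$, the first term is $(1-\theta)$-smooth and has gap $(1-\theta)/2$. By (4), the second term has smoothness at most $\theta/2+2\alpha\beta=\theta$, and its gap is at most $\theta/2$. Thus (A1) and (A2) hold, and $\|\nabla\mathcal L\|_*\le1$ everywhere.

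At the output,

$$
s(\widehat W)\ge-\langle G,[P,0]\rangle=\frac{(1-\theta)|h'(t)|}{w}+\alpha\operatorname{tr}(P\rho).
$$

Put $t_0=\log(4w)/(\beta w)$, so that $t_0\le(\log4)/3<1/2$. If $t\le t_0$, then $|h'(t)|\ge1-t_0$. If $t>t_0$, then (5) applies. Therefore

$$
s(\widehat W)\ge\min\left\{\frac{(1-\theta)(1-t_0)}{w},\ \frac{\theta}{96\sqrt N}\right\}.
$$

Choose $\theta$ to make the two terms equal. Their common value is $(w/(1-t_0)+96\sqrt N)^{-1}$. Finally,

$$
\frac{w}{1-t_0}\le w+2wt_0\le w+\frac{2\log(8N+4)}{3\sqrt N}\le w+2 .\qquad\square
$$

Corollary 1 follows from $\mathcal E_N\ge1/(w+100\sqrt N)$, which holds for every $N$, and from $\mathcal E_N\le1/w$ for $N\ge w$.

### A.4 Proof of Theorem 2

For the upper bound, run Algorithm 2 with Frobenius norms and the step $W_{k+1}=W_k-D_k$. The analysis is unchanged.

For the lower bound, again assume $w\le2N+1$. Write $S=S_+-S_-$ for the decomposition into positive and negative parts. Use $t=\operatorname{tr}S/\sqrt m$ and

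$$
\phi_F=\tfrac12(d_+-d_-),\qquad d_\pm=\sqrt{\tfrac14+\|S_\pm\|_F^2}.
$$

Then $\nabla\phi_F=[\rho_F,0]$ with $\rho_F=\frac12(S_+/d_++S_-/d_-)$, and $\|\rho_F\|_F\le1$. The maps $S\mapsto S_\pm$ are nonexpansive, and $X\mapsto X/\sqrt{1/4+\|X\|_F^2}$ is $2$-Lipschitz. So $\rho_F$ is $2$-Lipschitz.

Repeat the construction of Section A.3 with $\phi_F$ and $\theta=1/2$, so that $\alpha=1/(24\sqrt N)$. The loss has gap at most $1/2$ and smoothness at most $\frac12+\frac14+2\alpha\le1$. At the output,

$$
s_F(\widehat W)^2\ge\operatorname{tr}\left(P\Bigl(\frac{|h'(t)|}{2\sqrt m}I+\alpha\rho_F\Bigr)^2\right)\ge\frac{h'(t)^2}{4w}+\alpha^2\operatorname{tr}(P\rho_F^2).
$$

If $t\le1/2$, the first term is at least $1/(16w)\ge1/(48N)$. Otherwise $\|S\|_F\ge t>1/2$, and comparing eigenvalues gives $\rho_F^2\succeq S^2/(8\|S\|_F^2)$. Lemma 1 then gives $\operatorname{tr}(P\rho_F^2)\ge1/16$. In both cases, $s_F(\widehat W)\ge1/(96\sqrt N)$. $\square$

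### A.5 Proof of Proposition 1

Rotate so that $W_{\rm in}=\delta^2[P_0,0]$ for a rank-$r$ projector $P_0$. Use the construction of Section A.3 with $\theta=1$, without width reduction, and add the node $x_0=\phi(W_{\rm in})$. The loss $\mathcal L=g(\phi)$ satisfies (A1) and has oscillation at most $1/2$.

The hypothesis gives $\beta\delta^2\ge\log(16w)$. At $W_{\rm in}$ we therefore have $z_+\ge16m$ and $z_-\le m$, so $\beta x_0\ge\log4$. Since $g$ is nonincreasing and $g'(x_0)<0$, the inequality $\mathcal L(\widehat W)\le\mathcal L(W_{\rm in})$ forces $\phi(\widehat W)\ge x_0$. Then (5) gives $s(\widehat W)\ge\alpha/8=1/(96\sqrt N)$.

At a positive multiple of $[P_0,0]$, the matrix $\rho$ is a combination of $P_0$ and $I-P_0$. The tangent gradient is thus a nonpositive multiple of $[P_0,0]$. Its matrix sign is already tangent, so the inner loop of LoRA-TSD returns that sign and $c_0=1$. The factor update leaves $A$ fixed and adds a nonnegative multiple of $U$ to $B$. Induction proves the last claim. $\square$

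## Appendix B. Proofs for Randomized Methods

### B.1 Preliminaries

We use five published results.

**Fact 1** (Halko et al., 2011, Theorem 10.6, with oversampling $k$). Let $k\ge2$ and $2k\le\min\{m,n\}$. Let $\Omega$ be standard Gaussian with $2k$ columns, and let $\Pi$ project onto the orthogonal complement of the range of $G\Omega$. Then

$$
\mathbb E\|\Pi G\|_2\le\Bigl(1+\sqrt{\tfrac{k}{k-1}}\Bigr)\sigma_{k+1}(G)+e\sqrt{\tfrac2k}\Bigl(\sum_{i>k}\sigma_i(G)^2\Bigr)^{1/2}.
$$

In particular, $\mathbb E\|\Pi G\|_2\le7\|G\|_*/k$.

**Fact 2** (Davidson and Szarek, 2001). A $d\times r$ standard Gaussian matrix with $d\ge r$ has $\sigma_r\ge\sqrt d-\sqrt r-u$ with probability at least $1-e^{-u^2/2}$.

**Fact 3** (Kittaneh, 1993). For $E\succ0$ and $0\le u\le1$, $\|E^uXE^{1-u}\|_*\le\|EX\|_*^u\|XE\|_*^{1-u}$.

**Fact 4** (Candès and Plan, 2011). If $n'\ge C(m+d)$, there are $Z_1,\dots,Z_d\in\mathbb R^{m\times n'}$ such that, for every $a\in\mathbb R^d$, all $m$ singular values of $Z(a)=\sum_ja_jZ_j$ lie in $[\|a\|/2,\|a\|]$. This is the rank-one restricted isometry property of a scaled Gaussian map $ua^\top\mapsto Z(a)^\top u$.

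**Fact 5** (Carmon et al., 2020, Section 5). There is an absolute constant $C_0\ge1$ with the following property. For each $T$, there are $d\le C_0T^2\log(2T)$ and a random smooth $f:\mathbb R^d\to[-C_0,0]$ with $\|\nabla f\|\le C_0$ and $\|\nabla^2f\|_2\le C_0$. For any randomized algorithm observing values and gradients of $f$, with probability at least $1/2$ its first $T$ queries all satisfy

$$
\|\nabla f(x)+x/5\|>\frac1{2\sqrt T}.
$$

In their notation, the hard function is $\hat f_{T;U}(x)=\bar f_T(U^\top\varrho(x))+\|x\|^2/10$. Here $\varrho$ is a nonexpansive map into the ball of radius $230\sqrt T$, and $\|\nabla\bar f_T\|\le23\sqrt T$. Our $f(x)$ is $T^{-1}\bar f_T(U^\top\varrho(\sqrt T x))$ minus a constant.

### B.2 Proof of Theorem 3, part 1

We first remove the large singular values with a sketch, as in Hutch++ (Meyer et al., 2021), and then apply a Chebyshev filter. If $w<100$, arbitrary frames suffice. Otherwise write $G=G(0)$ and put

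$$
\ell=\min\{\lfloor N/12\rfloor,\lfloor\sqrt{w/10}\rfloor\},\qquad k=2\ell r,\qquad\zeta=\frac{140}{k},\qquad\sigma_0=\frac{\zeta}{2\ell+1}.
$$

Compute $\Pi$ of Fact 1 with $4\ell$ queries, and let $K=\Pi G$. Then $\|K\|_*\le1$. By Markov's inequality, $\|K\|_2\le\zeta$ with probability at least $0.95$. Condition on this event.

Define the polynomial $\psi$ of degree $\ell$ by

$$
\psi(\sigma^2)=\frac{\sin\bigl((2\ell+1)\arcsin(\sigma/\zeta)\bigr)}{(2\ell+1)\sigma/\zeta}.
$$

For $0\le\sigma\le\zeta$, it satisfies $|\psi(\sigma^2)|\le1$ and $\sigma|\psi(\sigma^2)|\le\sigma_0$. For $\sigma\le\sigma_0$, the angle is at most $\pi/2$, so $\psi(\sigma^2)\ge2/\pi>1/2$. With $2\ell$ more queries, compute $X=\psi(KK^\top)\Pi\Omega'$ for a fresh standard Gaussian $\Omega'\in\mathbb R^{m\times r}$.

At most $1/\sigma_0\le\ell^2r$ singular values of $K$ exceed $\sigma_0$. So the range of $\Pi$ contains an invariant subspace of $KK^\top$, of dimension at least $m-4\ell r-\ell^2r\ge m/2$, on which $\psi(KK^\top)\succeq I/2$. By Fact 2, with probability at least $0.98$,

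$$
\sigma_r(X)\ge\tfrac12\bigl(\sqrt{m/2}-\sqrt r-3\bigr)\ge\sqrt m/7 .
$$

Since $X=\Pi X$, we have $G^\top X=K^\top X$, and

$$
\mathbb E\|G^\top X\|_F^2=r\sum_i\sigma_i(K)^2\psi(\sigma_i(K)^2)^2\le r\sigma_0\le35/\ell^2 .
$$

Thus $\|G^\top X\|_F^2\le700/\ell^2$ with probability at least $0.95$. On these events, the frame $U=X(X^\top X)^{-1/2}$ satisfies

$$
\|U^\top G\|_*\le\frac{\sqrt r\,\|G^\top X\|_F}{\sigma_r(X)}\le\frac{186}{\ell\sqrt w}.
$$

The same procedure on $G^\top$ gives $V$ with the same bound, since $n\ge m$. The total cost is $12\ell\le N$ queries, and the failure probability is at most $0.24$. Return $\mu UV^\top$ for small $\mu$ and apply (1). $\square$

### B.3 Proof of Theorem 3, part 2

It suffices to prove the bound with $1-4\theta$ in place of $1-\theta$, for $\theta<1/4$. Take $f$ and $d$ from Fact 5 with $T=N+1$. Take $Z_j$ from Fact 4 with $n'=n-m$.

**A smooth coordinate map.** Let $p$ be the smallest even integer with $p\ge\log(2m)$, and let $\nu$ be the Schatten $p$-norm of $Y$. Derivatives below are measured against the spectral norm. We have $\|Y\|_2\le\nu\le e\|Y\|_2$. For $Y\ne0$, we have $\|\nabla\nu\|_*\le e$. Convexity of $\nu$ and Hölder's inequality applied to $\nu^p=\operatorname{tr}(YY^\top)^{p/2}$ give $\|D^2\nu\|\le e^2p/\nu$. Set

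$$
R=960C_0p,\qquad\beta=\frac{\theta}{128R},\qquad\bar w=\max\Bigl\{w,\frac{\log(4w)}{\theta\beta}\Bigr\},\qquad t=\frac{\operatorname{tr}S}{r\bar w}.
$$

Then $\|\nabla t\|_*\le1$ and $\bar w\le\max\{w,O(\theta^{-2}\log^2(2m))\}$. Fix a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define maps into $\mathbb R^d$ by

$$
\Psi_j(W)=\langle Z_j,\rho Y\rangle,\qquad\Phi=\chi(\nu/R)\Psi .
$$

For any $X$, the vector $(\langle Z_j,XY\rangle)_j$ has norm at most $\|X\|_*\|Y\|_2$. On $\nu\le3R$, (4) therefore gives

$$
\|\Psi\|\le3R,\qquad\|D\Psi\|\le1+6\beta R,\qquad\|D^2\Psi\|\le4\beta+18\beta^2R .
$$

The first two derivatives of $\chi(\nu/R)$ are $O(1/R)$ and $O(p/R^2)$. Since $p\le R$ and $\beta R\le1$, both $\|D\Phi\|$ and $\|D^2\Phi\|$ are at most an absolute constant $C_1$.

**The loss.** Choose three auxiliary functions:

- $\omega$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\theta]$ and to $1$ on $[2\theta,\infty)$.
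- $q(0)=0$ and $\nabla q(x)=x/\max\{5,\|x\|/(2C_0)\}$.
- $\kappa(0)=0$ and $\kappa'(u)=(3C_0C_1+1)\min\{1,u_+\}$.

Define

$$
\mathcal L=(1-\theta)h(t)+\lambda\bigl[\omega(t)f(\Phi)+q(\Phi)+\kappa(\nu-R)\bigr].
$$

The bracket vanishes at $W=0$ and is at least $-C_0$. Its gradient is bounded and Lipschitz, with constants depending only on $\theta$. Hence some $\lambda=\lambda(\theta)>0$ gives (A1), (A2) and $\|G\|_*\le1$.

Fix $W$ of rank $r$ and put $\varepsilon=\|PG\|_*\le s(W)$. We may assume $\varepsilon<\lambda$, since otherwise the required bound holds. Every direction $H=PH$ satisfies $|D\mathcal L[H]|\le\varepsilon\|H\|_2$. Write

$$
a=\omega(t)\nabla f(\Phi)+\nabla q(\Phi),\qquad b=\kappa'(\nu-R),\qquad v=\max\{0,-\langle a,\Phi\rangle\}.
$$

Then $\|a\|\le3C_0$. Also $v=0$ if $\omega(t)=0$ or $\|\Phi\|\ge10C_0$. Consequently $v\le10C_0\|a\|$ in all cases.

**Step 1: the cutoff is inactive.** The direction $H=[0,Y]$ satisfies $H=PH$, so

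$$
\langle a,D\Phi[H]\rangle+b\nu\le\varepsilon\nu/\lambda .
$$

If $\nu\ge R+1$, the left side is at least $\nu$, contradicting $\varepsilon<\lambda$. Thus $\nu<2R$, and $\Phi=\Psi$ near $W$. As $\Psi$ is linear in $Y$, we have $D\Phi[H]=\Phi$. Since $b=0$ unless $\nu>R$, it follows that

$$
b\le\varepsilon/\lambda+v/R .
$$

**Step 2: the second block controls $a$.** The $Y$-block of $G$ is $\lambda(\rho Z(a)+b\nabla\nu)$, where the last term is absent if $Y=0$. By Fact 4 and Step 1,

$$
\tfrac12\|a\|\,\|P\rho\|_*\le\varepsilon/\lambda+3b\le4\varepsilon/\lambda+3v/R .
$$

If $t\le\theta$, then $v=0$. If $t>\theta$, then $\beta\operatorname{tr}S\ge r\log(4w)$, so $\|P\rho\|_*\ge1/8$ by (5). In that case $3v/R\le\|a\|/32\le\frac14\|a\|\,\|P\rho\|_*$. Either way,

$$
\|a\|\,\|P\rho\|_*\le16\varepsilon/\lambda . \tag{7}
$$

**Step 3: the case $t\le2\theta$.** For $\rho_\pm=e^{\pm\beta S}/z_\pm$, Duhamel's formula gives

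$$
D\rho_\pm[P]=\pm\beta\Bigl(\int_0^1\rho_\pm^uP\rho_\pm^{1-u}\,du-\operatorname{tr}(P\rho_\pm)\rho_\pm\Bigr).
$$

By Fact 3, its nuclear norm is at most $2\beta\|P\rho_\pm\|_*$. The matrices $\rho_\pm$ commute with $\rho$, and $\|\rho^{-1}\rho_\pm\|_2\le2$. Therefore $\|D\rho[P]\|_*\le4\beta\|P\rho\|_*$. In the direction $H=[P,0]$,

$$
-\varepsilon\le D\mathcal L[H]=\frac{(1-\theta)h'(t)+\lambda\omega'(t)f(\Phi)}{\bar w}+\lambda\langle Z(a),D\rho[P]\,Y\rangle .
$$

By (7), the last term is at most $128\beta R\varepsilon=\theta\varepsilon$. Also $\omega'f\le0$ and $h'(t)\le-(1-2\theta)$. Hence

$$
\varepsilon\ge\frac{(1-\theta)(1-2\theta)}{(1+\theta)\bar w}\ge\frac{1-4\theta}{\bar w}.
$$

**Step 4: the case $t>2\theta$.** Now $\omega(t)=1$ and $\|P\rho\|_*\ge1/8$, so (7) gives $\varepsilon\ge\lambda\|a\|/128$. If $\|\Phi\|\le10C_0$, then $a=\nabla f(\Phi)+\Phi/5$. Otherwise $\|a\|\ge C_0\ge1$.

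**Reduction.** The four steps show that every $W$ of rank $r$ satisfies

$$
s(W)\ge\min\Bigl\{\frac{1-4\theta}{\bar w},\ \frac{\lambda}{128},\ \frac{\lambda}{128}\bigl\|\nabla f(\Phi(W))+\Phi(W)/5\bigr\|\Bigr\}.
$$

The map $\Phi$ does not depend on $f$. One query to $f$ at $\Phi(W)$ therefore supplies both $\mathcal L(W)$ and $\nabla\mathcal L(W)$. Treat $\Phi(\widehat W)$ as query number $N+1$. By Fact 5, with probability at least $1/2$, the last entry of the minimum at $\widehat W$ exceeds $\lambda/(256\sqrt{N+1})$. Averaging yields a fixed $f$ with the same property, and the bound on $\bar w$ completes the proof. $\square$
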